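\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\hn}{\hat\nabla}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Cheaper Than $d$ Values per Gradient: The Query Complexity of\\
Zeroth-Order Composite Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order variance reduction minimizes a composite sum of $n$ smooth, strongly convex functions on $\R^d$ with $\cO(d(n+\kappa)\log\frac1\epsilon)$ function values, where $\kappa$ is the condition number. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$, which gives $d$ times the first-order rate. However, this product is not optimal in general. We give a deterministic method that needs $\cO(d(n+d)\log\frac1\epsilon)$ values for every $\kappa$. Together with an accelerated method that makes $\cO(1)$ expected queries per iteration, it yields the bound $\cO(d(n+\min\{\sqrt{n\kappa},d\})\log\frac1\epsilon)$. We also prove two lower bounds for arbitrary randomized algorithms that see exact values. The first, $\Omega(nd\log\frac1\epsilon/\log 2n)$, shows that the bound is optimal within a factor $\cO(\log 2n)$ at high accuracy whenever $n\ge\min\{d,\kappa\}$. The second, $\Omega(d\sqrt{n\kappa}/\log\kappa)$, shows that it is optimal up to logarithms when $d$ exceeds a fixed polynomial in $n\kappa$.
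\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is proper, closed and convex. Values and proximal steps of $\psi$ are free. The $f_i$ are reached only through a stochastic zeroth-order oracle (SZO), which takes a pair $(i,x)$ and returns $f_i(x)$. We ask how many SZO queries are needed.

\citet{di} proved that their method \texttt{ZPDVR} needs $\cO(d(n+\kappa)\log\frac1\epsilon)$ queries, with $\cO(1)$ expected queries per iteration. \citet{zivr} obtained essentially the same total without large batches. Two further bounds follow by putting finite differences into first-order methods. Katyusha \citep{katyusha} gives $\cO(d(n+\sqrt{n\kappa})\log\frac1\epsilon)$, and a cutting-plane method gives $\cO(nd^2\log\frac1\epsilon)$. To our knowledge, the smaller of these two is the best bound available when $\kappa\ge n$.

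Each of these bounds charges $d$ values for every step of a first-order oracle. None exploits the fact that, for $n\ge d$, evaluating all $n$ components costs no more than differentiating $n/d$ of them. We use the values to decide which components to differentiate, and this removes the condition number from the bound. Table~\ref{tab:results} compares the results.

\begin{table}[t]
\centering\small
\caption{SZO query complexity of \eqref{eq:problem}. FD means finite differences. Different normalizations of $\epsilon$ affect only the logarithms. Section~\ref{sec:lower} gives the exact ranges of the lower bounds.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Method & Total queries & Expected queries per iteration\\\midrule
\texttt{ZPDVR} \citep{di} & $\cO(d(n+\kappa)\log\frac1\epsilon)$ & $\cO(1)$\\
ZIVR \citep{zivr} & $\cO(d(n+\kappa)\log\frac n\epsilon)$ & $\cO(1)$\\
Katyusha with FD & $\cO(d(n+\sqrt{n\kappa})\log\frac1\epsilon)$ & $\cO(d)$\\
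Cutting planes with FD & $\cO(nd^2\log\frac1\epsilon)$ & $\cO(nd)$\\
\texttt{ZBCP} (Theorem~\ref{thm:cut}) & $\cO(d(n+d)\log\frac1\epsilon)$ & $\cO(n+d)$\\
\texttt{ZAVR} (Theorem~\ref{thm:acc}) & $\cO(d(n+\sqrt{n\kappa})\log\frac1\epsilon)$ & $\cO(1)$\\\midrule
Lower bound \citep{dorn} & $\Omega(d\min\{\sqrt\kappa,d\})$ & \\
Lower bound (Theorem~\ref{thm:nd}) & $\Omega(nd\log\frac1\epsilon/\log 2n)$ & \\
Lower bound (Theorem~\ref{thm:high}) & $\Omega(d\sqrt{n\kappa}/\log\kappa)$, large $d$ & \\\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item The Zeroth-order Block Cutting-Plane method (\texttt{ZBCP}) is deterministic and uses $\cO(d(n+d)\log\frac1\epsilon)$ queries. For $n\ge d$, this is the price of $\cO(\log\frac1\epsilon)$ full gradients, however large $\kappa$ is. For $\kappa\ge n\ge d$, it improves on the best bound above by a factor of order $\min\{\sqrt{\kappa/n},d\}$.
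\item The Zeroth-order Accelerated Variance Reduction method (\texttt{ZAVR}) replaces $\kappa$ by $\sqrt{n\kappa}$ in the theorem of \citet{di} and keeps $\cO(1)$ expected queries per iteration. It is a direct adaptation of known acceleration schemes.
\item We prove two lower bounds that contain $n$ and $d$ as a product. With the single-function bound of \citet{dorn}, they show that $d(n+\min\{\sqrt{n\kappa},d\})$ is the right order, up to logarithms, if $n\ge\min\{d,\kappa\}$, if $\kappa\ge d^2$, or if $d\ge C(n\kappa)^7$. We do not prove a matching bound in the remaining range.
\end{itemize}

\textbf{Notation.} We write $\kappa=L/\mu$, $x^*$ for the minimizer of $F$, $F^*=F(x^*)$, and $\prox_{\eta\psi}(x)=\arg\min_y\{\psi(y)+\frac1{2\eta}\|y-x\|^2\}$. The closed Euclidean ball is $B(x,r)$. An algorithm is given $x_0$ and $R\ge\|x_0-x^*\|$. For $\epsilon\in(0,\frac12]$, an \emph{$\epsilon$-solution} is a point $\hat x$ with $F(\hat x)-F^*\le\epsilon LR^2$. It satisfies $\|\hat x-x^*\|^2\le2\kappa\epsilon R^2$. Let $\mathsf T=\mathsf T(n,d,\kappa,\epsilon)$ be the least query budget with which some measurable randomized algorithm finds an $\epsilon$-solution of every instance with probability at least $2/3$. By rescaling, $\mathsf T$ does not depend on $L$ or $R$. The letters $c,C$ and the symbol $\cO$ refer to positive absolute constants.

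\section{Related Work}

\textbf{Variance Reduction.} SVRG \citep{svrg} uses $\cO((n+\kappa)\log\frac1\epsilon)$ component gradients, and Katyusha \citep{katyusha} uses $\cO((n+\sqrt{n\kappa})\log\frac1\epsilon)$. \citet{loopless} and \citet{anita} give loopless accelerated methods, and \citet{asvrcd} give a coordinate version. In high dimension, $n+\sqrt{n\kappa}$ is optimal for gradient oracles \citep{ws}. For $n\gg\kappa$, \citet{hannah} save a factor $\log(n/\kappa)$.

\textbf{Zeroth-order Optimization.} \citet{ns} analyze random directional estimates. \citet{protasov} minimizes a single convex function with $d^2$ values, up to logarithms. Lower bounds for exact values are recent. \citet{kerger} and \citet{hzhang} treat nonsmooth functions, and \citet{wu} treat deterministic methods on smooth ones. \citet{dorn} obtain $\Omega(d\min\{\sqrt\kappa,d\})$ for randomized methods. They also obtain $\Omega(d\log\frac1\epsilon)$ from nested perturbations, a device we reuse in Theorem~\ref{thm:nd}. All of these concern $n=1$.

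\textbf{Zeroth-order Variance Reduction.} Besides \citet{di} and \citet{zivr}, the closest work is \citet{zok}. They accelerate a composite zeroth-order method for a single smooth function with $\cO(1)$ expected queries per iteration.

\textbf{Cutting Planes for Sums.} Giving each summand its own epigraph variable is the multicut idea of \citet{birge}. \citet{dong} minimize a sum whose $i$-th term involves $d_i$ coordinates with about $\sum_id_i$ gradients, and \citet{ghadiri} adapt this to communication. For dense components that count is $nd$ gradients, or $nd^2$ values. Separating cheap violation tests from expensive work goes back at least to \citet{clarkson}. Our method runs the centroid rule \citep{levin,newman} on a multicut model with $\min\{n,d\}$ blocks, a choice that balances values against gradients.

\section{Methodology}

We first fix the gradient estimate and then describe the two methods.

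\subsection{Gradient Estimate}

For a smoothing constant $v>0$, let $\hat\partial_l\varphi(x)=(\varphi(x+ve_l)-\varphi(x))/v$ and $\hn\varphi=\sum_l\hat\partial_l\varphi\,e_l$. If $\varphi$ is convex and $L$-smooth, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:fd}
0\le\hat\partial_l\varphi-\partial_l\varphi\le Lv/2,\qquad \|\hn\varphi-\nabla\varphi\|\le\sqrt d\,Lv/2 .
\end{equation}

\subsection{Choosing the Components to Differentiate}

Split $\{1,\dots,n\}$ into $m=\min\{n,d\}$ nonempty blocks $I_j$ of size at most $\lceil n/m\rceil$. Let $\bar f_j$ be the average of the $f_i$ over $I_j$, and let $\omega_j=|I_j|/n$. Since $\nabla f(x^*)$ can be arbitrarily large, we move a linear control variate into $\psi$. With $a_j=\hn\bar f_j(x_0)$ and $a=\sum_j\omega_ja_j$, put
\[
r_j(x)=\bar f_j(x)-\bar f_j(x_0)-\ip{a_j,x-x_0},\qquad
\bar\psi(x)=\psi(x)+f(x_0)+\ip{a,x-x_0}.
\]
Then $F=\sum_j\omega_jr_j+\bar\psi$. The Moreau envelope $h(x)=\min_y\{\bar\psi(y)+\frac1{2\eta}\|y-x\|^2\}$ is convex. The minimum is attained at $\pi(x)=\prox_{\eta\psi}(x-\eta a)$, and $\nabla h(x)=(x-\pi(x))/\eta$. Algorithm~\ref{alg:cut} solves the lifted problem
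\[
\min_{(x,t)\in\R^{d+m}}\ G(x,t)=h(x)+\sum_j\omega_jt_j\qquad\text{subject to}\quad r_j(x)\le t_j\ \text{ for all } j .
\]
The lift at most doubles the dimension. In return, each cut needs the gradient of only one block, which costs $d\lceil n/m\rceil\le n+d$ queries.

\begin{algorithm}[t]
\caption{Zeroth-order Block Cutting Plane (\texttt{ZBCP})}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $\alpha=\epsilon/16$, $v=\alpha R/\sqrt d$, $\eta=\alpha/L$, $K=\lceil3(d+m)\log(3/\alpha)\rceil$, and compute $a_1,\dots,a_m$
\STATE $\cC_0=B(x_0,2R)\times[-LR^2,2LR^2]^m$
\FOR{$k=1,\dots,K$}
\STATE Let $(x_k,t_k)$ be the centroid of $\cC_{k-1}$, and query $f_1(x_k),\dots,f_n(x_k)$
\IF{$r_j(x_k)>t_{k,j}$ for some $j$}
\STATE $s_k=(\hn r_j(x_k),-e_j)$ for one such $j$
\ELSE
\STATE Call step $k$ \emph{feasible} and set $s_k=\nabla G(x_k,t_k)$
\ENDIF
\STATE $\cC_k=\{(x,t)\in\cC_{k-1}:\ip{s_k,(x-x_k,t-t_k)}\le0\}$
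\ENDFOR
\STATE Output $\pi(x_k)$ for the feasible step $k$ with the least $G(x_k,t_k)$
\end{algorithmic}
\end{algorithm}

\subsection{Acceleration with Constantly Many Queries}

When $d>\sqrt{n\kappa}$, we use Algorithm~\ref{alg:acc}. It combines the loopless momentum of \citet{loopless} and \citet{anita} with a sample of one component and one coordinate. Put $\tilde f_i=f_i-\frac\mu2\|\cdot\|^2$, $\tilde f=\frac1n\sum_i\tilde f_i$ and $\tilde\psi=\psi+\frac\mu2\|\cdot\|^2$. Each $\tilde f_i$ is convex and $L$-smooth. The vector $\hn\tilde f(w_k)$ is recomputed only when $w_k$ changes, so an iteration costs at most $4+pn(d+1)\le6$ queries in expectation. This rare refresh is a larger batch than \texttt{ZPDVR} uses.

\begin{algorithm}[t]
\caption{Zeroth-order Accelerated Variance Reduction (\texttt{ZAVR})}\label{alg:acc}
\begin{algorithmic}[1]
\STATE Set $p=\frac1{nd}$, $\theta=\frac12\min\{1,\sqrt{n/\kappa}\}$, $\eta=\frac1{4\theta dL}$, and $w_0=z_0=\prox_{\psi/L}(x_0-\hn f(x_0)/L)$
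\FOR{$k=0,\dots,K-1$}
\STATE $x_k=\theta z_k+(1-\theta)w_k$; draw $i\le n$ and $l\le d$ independently and uniformly
\STATE $g_k=\hn\tilde f(w_k)+d\,(\hat\partial_l\tilde f_i(x_k)-\hat\partial_l\tilde f_i(w_k))\,e_l$
\STATE $z_{k+1}=\prox_{\eta\tilde\psi}(z_k-\eta g_k)$
\STATE $w_{k+1}=\theta z_{k+1}+(1-\theta)w_k$ with probability $p$, and $w_{k+1}=w_k$ otherwise
\ENDFOR
\STATE Output $w_K$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

All proofs are in Appendix~\ref{app:proofs}. For \texttt{ZBCP}, we follow the set
\[
Q=B(x^*,\alpha R)\times\prod_{j=1}^m\big[r_j(x^*)+5\alpha LR^2,\ r_j(x^*)+6\alpha LR^2\big].
\]
Its points satisfy the constraints with enough slack to absorb the finite-difference error.

\begin{lemma}\label{lem:target}
We have $Q\subset\cC_0$, $\vol Q\ge(\alpha/3)^{d+m}\vol\cC_0$, and $G\le F^*+7\alpha LR^2$ on $Q$. Only a feasible step can remove a point of $Q$.
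\end{lemma}

\begin{lemma}\label{lem:round}
At a feasible step, $F(\pi(x_k))\le G(x_k,t_k)+9\alpha LR^2$.
\end{lemma}

Comparing volumes gives our main upper bound. It does not need strong convexity.

\begin{theorem}\label{thm:cut}
Let every $f_i$ be convex and $L$-smooth. Then \texttt{ZBCP} returns an $\epsilon$-solution after at most
\[
n(d+1)+(2n+d)\Big\lceil6d\log\frac{48}\epsilon\Big\rceil=\cO\Big(d(n+d)\log\frac1\epsilon\Big)
\]
SZO queries.
\end{theorem}

\begin{remark}
Centroids cost no queries, but they are hard to compute. The proof uses only that $Q$ cannot survive all the cuts. After rescaling, $\cC_0$ lies in a cube of side $4$ and $Q$ contains a ball of radius $\alpha/2$. One may therefore use the polynomial-time rule of \citet{vaidya}, separating trial points outside $\cC_0$ at no cost. The logarithm then becomes $\log(d/\epsilon)$.
\end{remark}

\begin{remark}
Under strong convexity, $R$ need not be supplied. The map $x\mapsto\prox_{\psi/L}(x-\nabla f(x)/L)$ is a $(1-1/\kappa)$-contraction that fixes $x^*$. With $w_0$ as in Algorithm~\ref{alg:acc}, the choice $R=\kappa(\|x_0-w_0\|+\sqrt d\,v)$ is thus valid, and it is at most $2\kappa(\|x_0-x^*\|+\sqrt d\,v)$.
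\end{remark}

For \texttt{ZAVR}, we use the Lyapunov function $\Psi_k=F(w_k)-F^*+\frac{p\theta}{2\eta}(1+\frac{\eta\mu}2)\|z_k-x^*\|^2$.

\begin{lemma}\label{lem:lyap}
Let $\varrho=1/(5d(n+\sqrt{n\kappa}))$. Conditionally on the first $k$ iterations,
$\E\Psi_{k+1}\le(1-\varrho)\Psi_k+p\theta d^2\kappa Lv^2$.
\end{lemma}

\begin{theorem}\label{thm:acc}
If $v\le R/\sqrt d$, then \texttt{ZAVR} satisfies $\E F(w_K)-F^*\le3(1-\varrho)^KLR^2+5d^2\kappa Lv^2$.
\end{theorem}

\begin{corollary}\label{cor:upper}
For all $n,d,\kappa$ and $\epsilon$, \ $\mathsf T=\cO\big(d(n+\min\{\sqrt{n\kappa},d\})\log\frac1\epsilon\big)$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds hold with $\psi=0$, and neither restricts the location or precision of the queries. The first hides $nd$ new numbers at each of many scales.

\begin{theorem}\label{thm:nd}
For all $n,d\ge1$, $\kappa\ge2$ and $\epsilon\le cn^{-6}$, we have $\mathsf T\ge c\,nd\log(1/\epsilon)/\log(2n)$.
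\end{theorem}

The second uses quadratics whose Hessians are close to independent, uniformly random orthogonal projections $P_1,\dots,P_n$ of rank $pd$. From here on, $p$ denotes this rank ratio. Let $\Gamma_1,\dots,\Gamma_n$ be independent standard Gaussian vectors in the space of symmetric matrices with the Frobenius inner product. Adding a small multiple of $\Gamma_i$ limits the information in an exact value. We also give away extra measurements to keep every posterior variance small. This step is adapted from the cleaning of communication protocols by \citet{girish}. The constant $C_0$ comes from Lemma~\ref{lem:haar}.

\begin{lemma}\label{lem:clean}
Let $d\ge3$, $\sigma>0$ and $\delta=8C_0/d$. Suppose a deterministic algorithm makes $N$ adaptive queries of the form $x^\top(P_i+\sigma\Gamma_i)x$. There is a filtration $(\cF_t)_{t=0}^N$, with $\cF_0$ trivial and the first $t$ answers $\cF_t$-measurable, such that $H_i(t)=\E[P_i\mid\cF_t]$ satisfies the following.
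\begin{enumerate}
\item[(i)] The $P_i$ are independent given $\cF_t$. Step $t$ changes only $H_{i_t}$, where $i_t$ is $\cF_{t-1}$-measurable.
\item[(ii)] $\Var(\ip{M,P_i}\mid\cF_t)\le\delta\|M\|_F^2$ for all $M$, $i$ and $t$.
\item[(iii)] $V:=\sum_i\E\|H_i(N)-pI\|_F^2\le\frac12\delta N\log(1+\delta/\sigma^2)$.
\end{enumerate}
\end{lemma}

Thus moving one $H_i$ by a constant costs about $d$ queries. The next lemma is the core of the argument. Its proof shows that each unit of progress toward the minimizer requires half of the $H_i$ to move by a constant.

\begin{lemma}\label{lem:barrier}
In the setting of Lemma~\ref{lem:clean}, let $n\ge2$, $\frac1{2n}\le p\le\frac1n$, $\gamma=\frac{1-np}{1-p}$ and $\ell\ge1000$. Fix a unit vector $b$. If $V\le10^{-6}n\ell$ and $\delta\le c(n\ell)^{-14}$, then with probability at least $0.95$,
\[
\ip{b,x}\le2\sqrt\ell\,\Big(\sum_ix^\top H_i(N)x+\gamma^2\|x\|^2\Big)^{1/2}+\frac{\|x\|}\ell\qquad\text{for all }x\in\R^d .
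\]
\end{lemma}

\begin{theorem}\label{thm:high}
If $n\ge2$, $\kappa\ge Cn$, $d\ge C(n\kappa)^7$ and $\epsilon\le\kappa^{-2}$, then $\mathsf T\ge c\,d\sqrt{n\kappa}/\log\kappa$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $\kappa\ge2$ and $\epsilon\le c(n\kappa)^{-6}$. If $n\ge\min\{d,\kappa\}$, Corollary~\ref{cor:upper} is tight within a factor $\cO(\log2n)$. If $\kappa\ge d^2$ or $d\ge C(n\kappa)^7$, it is tight within a factor $\cO(\log\kappa\,\log\frac1\epsilon)$.
\end{corollary}

\section{Conclusion}

Problem \eqref{eq:problem} can be solved with $\cO(d(n+\min\{\sqrt{n\kappa},d\})\log\frac1\epsilon)$ function values. Each of the terms $nd$, $d\sqrt{n\kappa}$ and $d^2$ is necessary, up to logarithms, in some range of the parameters. The results concern query counts, and we report no experiments. It remains open whether the condition $d\ge C(n\kappa)^7$ can be weakened to $d\ge\sqrt{n\kappa}$. This would determine the complexity up to logarithms for all parameters.

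\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2017)]{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem[Birge and Louveaux(1988)]{birge} J. Birge and F. Louveaux. A multicut algorithm for two-stage stochastic linear programs. \emph{Eur. J. Oper. Res.}, 34, 1988.
\bibitem[Clarkson(1995)]{clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.
\bibitem[Davidson and Szarek(2001)]{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Di et~al.(2024)]{di} H. Di, H. Ye, Y. Zhang, X. Chang, G. Dai, and I. Tsang. Double variance reduction: A smoothing trick for composite optimization problems without first-order gradient. \emph{ICML}, 2024.
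\bibitem[Dong et~al.(2022)]{dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. \emph{NeurIPS}, 2022.
\bibitem[Dorn et~al.(2026)]{dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem[Ghadiri et~al.(2024)]{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
\bibitem[Girish et~al.(2023)]{girish} U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. \emph{FOCS}, 2023.
\bibitem[Gr\"unbaum(1960)]{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
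\bibitem[Hannah et~al.(2018)]{hannah} R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. \emph{NeurIPS}, 2018.
\bibitem[Hanzely et~al.(2020)]{asvrcd} F. Hanzely, D. Kovalev, and P. Richt\'arik. Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems. \emph{ICML}, 2020.
\bibitem[Johnson and Zhang(2013)]{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem[Kerger(2026)]{kerger} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
\bibitem[Kovalev et~al.(2020)]{loopless} D. Kovalev, S. Horv\'ath, and P. Richt\'arik. Don't jump through hoops and remove those loops. \emph{ALT}, 2020.
\bibitem[Levin(1965)]{levin} A. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6, 1965.
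\bibitem[Li(2021)]{anita} Z. Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.
\bibitem[Meckes(2019)]{meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
\bibitem[Nesterov(2018)]{nesterov} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[Nesterov and Spokoiny(2017)]{ns} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17, 2017.
\bibitem[Newman(1965)]{newman} D. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12, 1965.
\bibitem[Protasov(1996)]{protasov} V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. \emph{Math. Notes}, 59, 1996.
\bibitem[Vaidya(1996)]{vaidya} P. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.}, 73, 1996.
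\bibitem[Woodworth and Srebro(2016)]{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Wu et~al.(2026)]{wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.
\bibitem[Zhang et~al.(2026)]{hzhang} H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
\bibitem[Zhang and Tang(2024)]{zok} S. Zhang and Y. Tang. Zeroth-order Katyusha: An accelerated derivative-free method for composite convex optimization. arXiv:2407.09190, 2024.
\bibitem[Zhang and Tang(2026)]{zivr} S. Zhang and Y. Tang. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056, 2026.
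\end{thebibliography}

\appendix
\section{Some Useful Lemmas}

\begin{lemma}[{\citealp[Theorem 2.1.5]{nesterov}}]\label{lem:smooth}
If $\varphi$ is convex and $L$-smooth, then
\[
\tfrac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x),y-x}\le\tfrac L2\|y-x\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:prox}
Let $\varphi$ be proper, closed and $\mu$-strongly convex with $\mu\ge0$, and let $z^+=\prox_{\eta\varphi}(z-\eta g)$. For every $u$,
\[
\ip{g,z^+-u}+\varphi(z^+)\le\varphi(u)+\tfrac1{2\eta}\big(\|z-u\|^2-\|z^+-z\|^2-(1+\eta\mu)\|z^+-u\|^2\big).
\]
\end{lemma}
\begin{proof}
The point $z^+$ minimizes the $(\mu+1/\eta)$-strongly convex function $\ip{g,\cdot}+\varphi+\frac1{2\eta}\|\cdot-z\|^2$.
\end{proof}

\begin{lemma}[\citealp{grunbaum}]\label{lem:grun}
A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
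\end{lemma}

\begin{lemma}\label{lem:haar}
Let $P$ be a uniformly random orthogonal projection of rank $pd$ in $\R^d$, $d\ge3$. For an absolute constant $C_0$ and every $M$,
$\log\E e^{\ip{M,P-pI}}\le C_0\|M\|_F^2/d$. Hence $\Var\ip{M,P}\le2C_0\|M\|_F^2/d$. Also, any law with mean $H$ and relative entropy $\mathrm{KL}$ with respect to the uniform law satisfies $\|H-pI\|_F^2\le4C_0\,\mathrm{KL}/d$.
\end{lemma}
\begin{proof}
Haar measure on $SO(d)$ satisfies a log-Sobolev inequality with constant $\cO(1/d)$ in the Frobenius metric \citep[Chapter 5]{meckes}. For a fixed projection $P_0$, the map $U\mapsto\ip{M,UP_0U^\top}$ is $2\|M\|_F$-Lipschitz, so Herbst's argument gives the first claim. The variational formula for entropy then gives $\ip{M,H-pI}\le\mathrm{KL}+C_0\|M\|_F^2/d$. Take $M=d(H-pI)/(2C_0)$.
\end{proof}

\begin{lemma}[Standard Gaussian facts]\label{lem:gauss}
(a) Measure a standard Gaussian vector along adaptively chosen orthonormal directions. The results are independent $\mathcal N(0,1)$ variables. Given them, the component orthogonal to these directions is standard Gaussian on that subspace.
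(b) If $\xi\sim\mathcal N(0,s^2)$ is independent of $X$, the mutual information of $X$ and $X+\xi$ is at most $\frac12\log(1+\Var X/s^2)$.
(c) $\Pr(\|\Gamma_i\|_{\rm op}>4\sqrt d)\le e^{-2d}$ \citep{ds}.
\end{lemma}

\section{Missing Proofs}\label{app:proofs}

Symbols introduced inside a proof are local to it.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:target}}]
Each $r_j$ is convex and $L$-smooth, with $r_j(x_0)=0$. By \eqref{eq:fd}, $\|\nabla r_j(x_0)\|\le\alpha LR/2$. Hence $|r_j(x^*)|\le LR^2$, and $\|\nabla r_j\|\le3LR$ on $B(x_0,2R)$. Since $6\alpha\le1$, we get $Q\subset\cC_0$, and the volume ratio is $(\alpha/2)^d(\alpha/3)^m$.

Let $(x,t)\in Q$. Then $h(x)\le\bar\psi(x^*)+\alpha^2R^2/(2\eta)=\bar\psi(x^*)+\alpha LR^2/2$, which gives the bound on $G$. Suppose step $k$ cuts with block $j$, so that $r_j(x_k)>t_{k,j}$. Convexity, \eqref{eq:fd} and $\|x-x_k\|\le4R$ give
\[
\ip{\hn r_j(x_k),x-x_k}\le r_j(x)-r_j(x_k)+2\alpha LR^2<r_j(x^*)+5\alpha LR^2-t_{k,j}\le t_j-t_{k,j}.
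\]
So this step keeps $(x,t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
Let $r=\sum_j\omega_jr_j$ and $s=\|\pi(x_k)-x_k\|$. We have $\bar\psi(\pi(x_k))=h(x_k)-s^2/(2\eta)$ and $L/2\le1/(4\eta)$. By smoothness of $r$,
\[
F(\pi(x_k))\le r(x_k)+h(x_k)+3LRs-\frac{s^2}{4\eta}\le r(x_k)+h(x_k)+9\eta L^2R^2 .
\]
At a feasible step, $r(x_k)+h(x_k)\le G(x_k,t_k)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cut}}]
Every $s_k$ is nonzero, and $(1-1/e)^3<1/e$. By Lemmas~\ref{lem:grun} and~\ref{lem:target}, $\vol\cC_K<\vol Q$. So some feasible step $k$ removes a point $(x,t)\in Q$. Convexity of $G$ gives $G(x_k,t_k)<G(x,t)\le F^*+7\alpha LR^2$. By Lemma~\ref{lem:round}, the output has error at most $16\alpha LR^2=\epsilon LR^2$. The initialization costs $n(d+1)$ queries, each step costs at most $2n+d$, and $d+m\le2d$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lyap}}]
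Drop the index $k$. Put $z^+=z_{k+1}$, $y=\theta z^++(1-\theta)w$ and $D=\tilde f(w)-\tilde f(x)-\ip{\nabla\tilde f(x),w-x}$. Write $g=\nabla\tilde f(x)+\xi+\beta$, where $\nabla\tilde f(x)+\xi$ is the same estimator with exact partial derivatives. By \eqref{eq:fd} and Lemma~\ref{lem:smooth},
\[
\|\beta\|\le dLv,\qquad\E\xi=0,\qquad\E\|\xi\|^2\le\frac dn\sum_i\|\nabla\tilde f_i(x)-\nabla\tilde f_i(w)\|^2\le2dLD .
\]
We have $y-x=\theta(z^+-z)=\theta(x^*-x)+(1-\theta)(w-x)+\theta(z^+-x^*)$. Smoothness and convexity therefore give
\[
F(y)\le\theta\tilde f(x^*)+(1-\theta)(F(w)-D)+\theta\big[\ip{\nabla\tilde f(x),z^+-x^*}+\tilde\psi(z^+)\big]+\tfrac{L\theta^2}2\|z^+-z\|^2 .
\]
We bound the bracket by Lemma~\ref{lem:prox} and by
\[
-\ip{\xi+\beta,z^+-x^*}\le-\ip{\xi,z-x^*}+\eta\|\xi\|^2+\tfrac1{4\eta}\|z^+-z\|^2+\tfrac1\mu\|\beta\|^2+\tfrac\mu4\|z^+-x^*\|^2 .
\]
Since $L\theta/2\le1/(4\eta)$ and $2\theta\eta dL=\frac12\le1-\theta$, the terms in $\|z^+-z\|^2$ and $D$ can be dropped after taking expectations. This leaves
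\[
\E\Big[F(y)-F^*+\tfrac\theta{2\eta}\big(1+\tfrac{\eta\mu}2\big)\|z^+-x^*\|^2\Big]\le(1-\theta)(F(w)-F^*)+\tfrac\theta{2\eta}\|z-x^*\|^2+\theta d^2\kappa Lv^2 .
\]
Multiply by $p$ and add $(1-p)(F(w)-F^*)$. The two parts of $\Psi$ contract by $1-p\theta$ and $(1+\eta\mu/2)^{-1}$. Both factors are at most $1-\varrho$, because
\[
p\theta=\frac1{2d\max\{n,\sqrt{n\kappa}\}},\qquad\frac{\eta\mu}2=\frac1{4d\min\{\kappa,\sqrt{n\kappa}\}} .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:acc}}]
Let $\beta=\hn f(x_0)-\nabla f(x_0)$. Lemmas~\ref{lem:smooth} and~\ref{lem:prox} give
\[
F(w_0)-F^*\le\tfrac L2R^2-\tfrac L2\|w_0-x^*\|^2+\|\beta\|\,\|w_0-x^*\|\le LR^2 .
\]
Since $\frac{p\theta}{2\eta}\le\frac\mu2$ and $\frac{\eta\mu}2\le\frac14$, strong convexity yields $\Psi_0\le3LR^2$. Iterate Lemma~\ref{lem:lyap} and use $p\theta/\varrho\le5$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:upper}}]
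If $d\le\sqrt{n\kappa}$, apply Theorem~\ref{thm:cut}. Otherwise run \texttt{ZAVR} with $v^2=\epsilon R^2/(60d^2\kappa)$ and $K=\lceil\varrho^{-1}\log(36/\epsilon)\rceil$, so that the expected error is at most $\epsilon LR^2/6$. Abort at six times the expected number of queries. By Markov's inequality, the failure probability is at most $1/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nd}}]
Take $x_0=0$, $R=1$ and $L=4/3$, so that $\mu\le2/3$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. There is an absolute constant $\alpha\le1/2$ such that the Hessian of $x\mapsto\chi(\|x\|)\ip{a,x}$ has norm at most $1/3$ whenever $\|a\|\le\alpha$. Put
\[
\rho=\frac{\alpha}{16000n^3},\qquad J=\Big\lfloor\frac{\log(1/\epsilon)}{2\log(1/\rho)}\Big\rfloor,\qquad s^2=\frac{\alpha^2}{2nd}.
\]
The assumption on $\epsilon$ gives $J\ge1$, so it suffices to prove $\mathsf T\ge Jnd/8$.

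\emph{The instance.} For $0\le j<J$, draw $a_j=(a_{1j},\dots,a_{nj})$ independently from $\mathcal N(0,s^2I_{nd})$ conditioned on $\|a_j\|\le\alpha$. The conditioning event has probability at least $1/2$. Let $\bar a_j=\frac1n\sum_ia_{ij}$, $c_0=0$, $c_{j+1}=c_j+\rho^j\bar a_j$, and
\[
f_i(x)=\tfrac12\|x\|^2-\sum_{j<J}\rho^j\chi\big(\rho^{-j}\|x-c_j\|\big)\ip{a_{ij},x-c_j}.
\]
The ball $B_{j+1}=B(c_{j+1},2\rho^{j+1})$ lies inside $B(c_j,\rho^j)$. At any point, at most one term of the sum therefore has a nonzero Hessian, and $\frac23I\preceq\nabla^2f_i\preceq\frac43I$. Also $\nabla f(c_J)=0$ and $\|c_J\|\le1$. An $\epsilon$-solution is within $2\sqrt\epsilon\le2\rho^J$ of $c_J$, so it lies in all of $B_1,\dots,B_J$.

\emph{Stages.} Treat the output as one last submitted point. Stage $j$ begins with $a_0,\dots,a_{j-1}$ revealed. It ends when a point of $B_{j+1}$ is submitted, and that point is passed unanswered to the next stage. The history before stage $j$ is independent of $a_j$. Within the stage, a query to $f_i$ reveals at most one linear functional of $a_{ij}$. Call a stage \emph{short} if it ends after fewer than $nd/4$ answers.

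To bound the probability of this, first let $a_j$ be an unconditioned Gaussian and omit the later terms of $f_i$. After $t<nd/4$ answers, Lemma~\ref{lem:gauss}(a) shows that $\bar a_j$ is Gaussian with covariance $\frac{s^2}n(I-A)$, where $A\succeq0$ has trace at most $t/n<d/4$. This covariance is at least $s^2/(2n)$ on a subspace of dimension $d'\ge d/2$. The next point lies in $B_{j+1}$ only if $\bar a_j$ lies in a known ball of radius $2\rho$. The unit ball of $\R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$, so this has probability at most
\[
\Big(\frac{8en\rho^2}{d's^2}\Big)^{d'/2}\le\Big(\frac{10n\rho}\alpha\Big)^{d'}\le(40n)^{-d}.
\]
Summing over $t$ and restoring the conditioning, a stage is short with probability at most $2nd(40n)^{-d}\le1/20$. So $J/2$ or more stages are short with probability at most $1/10$. A successful run ends all $J$ stages. Hence some successful run makes at least $(J/2)(nd/4)$ queries.
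\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clean}}]
Orthonormalize each query matrix $xx^\top$ against the earlier query matrices for the same component. If it lies in their span, the answer is already known. Otherwise, by Lemma~\ref{lem:gauss}(a), the answer is equivalent to $\ip{M,P_i}+\sigma\xi$, where $\|M\|_F=1$ and $\xi$ is a fresh standard normal variable.

After each query to $i$, we \emph{clean} that component. As long as some symmetric $M$ with $\|M\|_F=1$ gives $\ip{M,P_i}$ a posterior variance $u>\delta$, we reveal $\ip{M,P_i}+\sqrt u\,\xi$ with a fresh $\xi$. The algorithm ignores these observations. The likelihood factorizes over $i$, so the posterior stays a product, and an observation on $i$ affects only its own factor. By Lemma~\ref{lem:haar}, no cleaning is needed at the start.

Consider the first $m$ observations of either kind, or all of them if there are fewer. Let $N_c$ be the expected number of cleaning observations among them. Let $V_m$ be the expectation of $\sum_i\|H_i-pI\|_F^2$ at that point, where $H_i$ is the current posterior mean.

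A cleaning observation raises this sum by at least $u/2$ in conditional expectation. Indeed, the best linear predictor of $\ip{M,P_i}$ from the observation already has variance $u/2$. Thus $V_m\ge\delta N_c/2$. By Lemma~\ref{lem:gauss}(b), a cleaning observation carries at most $1/2$ nat about $(P_1,\dots,P_n)$. The queries together carry at most $I_0=\frac N2\log(1+\delta/\sigma^2)$. Relative entropy is additive over the factors, so the chain rule and Lemma~\ref{lem:haar} give
\[
V_m\le\tfrac\delta2\big(I_0+\tfrac12N_c\big)\le\tfrac\delta2I_0+\tfrac12V_m .
\]
Hence $V_m\le\delta I_0$ and $N_c\le2I_0$ for all $m$. In particular, cleaning ends almost surely. Let $\cF_t$ be generated by all observations up to the end of the cleaning that follows query $t$. Then (i) and (ii) hold by construction, and (iii) follows as $m\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:barrier}}]
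Put $\Lambda=n\ell$, $\nu=c_1/\Lambda$, $\eta=c_2\nu/\Lambda$ and $D=1000\Lambda/\eta^2$, with small absolute constants $c_1,c_2$. The hypotheses let us assume $V\le\Lambda$ and $\delta\le\eta^2/D^2$. Write $S_i=H_i-pI$ and $\Delta_t=H_{i_t}(t)-H_{i_t}(t-1)$. Since $0\preceq H_i\preceq I$, both have operator norm at most $1$.

\emph{Step 1: vectors that split $b$ among the components.} Start from $y_i(0)=b$ and $z(0)=(1-p)b$. With the stopping time $T$ defined below, let $\zeta_t=\mathbf 1\{t\le T\}\Delta_ty_{i_t}(t-1)$ and
\[
z(t)=z(t-1)-\zeta_t,\qquad y_i(t)=y_i(t-1)-\frac{\mathbf 1\{i\ne i_t\}}{1-p}\,\zeta_t,\qquad\phi_i=y_i-z .
\]
These are martingales. The increment of $\phi_i$ is $\zeta_t$ if $i=i_t$, and $-\frac p{1-p}\zeta_t$ otherwise. By the definition of $\gamma$, at all times
\begin{equation}\label{eq:split}
\sum_i\phi_i+\gamma z=b .
\end{equation}

Let $X_t=[S_1,\dots,S_n,y_1,\dots,y_n](t)$, a martingale of matrices with $d$ rows. We maintain increasing subspaces $\cK_t$, with orthogonal projections $\Pi_t$ and orthonormal basis $q_1=b,q_2,\dots$. At time $t$, as long as a unit vector $q$ orthogonal to the current subspace has $\|q^\top X_t\|>\eta$, we append it to the basis. Thus $\cK_0$ is spanned by $b$, and
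\begin{equation}\label{eq:near}
\|(I-\Pi_t)X_t\|_{\rm op}\le\eta .
\end{equation}
Let $T$ be the first time at which $\max_i\|y_i\|^2>\ell$ or $\dim\cK_t>D$, with $T=N$ if there is none.

Since $\|\zeta_t\|\le\sqrt\ell$, we always have $\|y_i\|\le3\sqrt\ell$. By \eqref{eq:split}, $z=(\sum_iy_i-b)/(n-\gamma)$. So $y_i(t)$, $z(t)$ and $\phi_i(t)$ have norm $\cO(\sqrt\ell)$ and lie within $\cO(\eta)$ of $\cK_t$. In particular, $\sum_t\E\|\zeta_t\|^2=\E\|z(N)-z(0)\|^2=\cO(\ell)$.

\emph{Step 2: increments are almost orthogonal to $\cK_t$.} When $q$ is appended, the conditional expectation of $\|q^\top X_N\|^2$ exceeds $\eta^2$, by Jensen's inequality. Hence $\eta^2\,\E\dim\cK_N\le\E\|X_N\|_F^2\le10\Lambda$, and $\Pr(\dim\cK_N>D)\le0.01$.

Fix $i$ and $j,l\le D$. Apply (ii) at the time when $q_j$ and $q_l$ are both present. The later squared increments of $q_j^\top H_iq_l$ then have expected sum at most $\delta$. Therefore
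\[
\E\sum_{t\le T}\|\Pi_{t-1}\Delta_t\Pi_{t-1}\|_F^2\le nD^2\delta\le n\eta^2 .
\]
With \eqref{eq:near}, this gives $\E\sum_t\|\Pi_{t-1}\zeta_t\|^2\le2\ell n\eta^2+2\eta^2V\le4\Lambda\eta^2$.

Consider the following processes, all stopped at $T$:
\begin{gather*}
e_i=H_iy_i-\phi_i,\qquad g_i=\ip{y_i,\phi_i-py_i},\qquad g_0=\ip{b,z-z(0)},\\
m_i(t)=\sum_{s\le t}\Pi_{s-1}\big(\phi_i(s)-\phi_i(s-1)\big),\qquad M_i(t)=\sum_{s\le t,\ i_s=i}\Pi_{s-1}\Delta_s\Pi_{s-1}.
\end{gather*}
Each starts at zero. If $i=i_t$, the increments of $e_i$ and $g_i$ are $0$ and $\ip{y_i,\zeta_t}$. Otherwise they are $-S_i\zeta_t/(1-p)$ and $-\ip{\phi_i-py_i,\zeta_t}/(1-p)$. All coefficients here are evaluated at time $t-1$, so the processes are martingales. By \eqref{eq:near}, the increments of $e_i,g_i,g_0,m_i$ have size $\cO(\sqrt\ell\,\|\Pi_{t-1}\zeta_t\|+\eta\|\zeta_t\|)$. The second moments of all $4n+1$ processes thus sum to $\cO(\Lambda^2\eta^2)=\cO(c_2^2\nu^2)$. By Doob's inequality, for small $c_2$, with probability at least $0.99$ they all have norm at most $\nu$ at all times. Call this event $\mathcal G$.

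\emph{Step 3: identities on $\mathcal G$.} Every error term in this step and the next is $\cO(\ell\nu)$. We choose $c_1$ so that each is at most $\theta=1/(10n)$, and write $\pm\theta$ for such a term. Let $u_i=y_i^\top H_i(I-H_i)y_i\ge0$. For $t\le T$, we have $H_iy_i=\phi_i+e_i$ and $(I-H_i)y_i=z-e_i$. As $H_i^2(I-H_i)\preceq H_i(I-H_i)$,
\begin{equation}\label{eq:u}
u_i=\ip{\phi_i,z}\pm\theta,\qquad\phi_i^\top(I-H_i)\phi_i\le u_i+\theta .
\end{equation}
Summing the first relation and using \eqref{eq:split},
\begin{equation}\label{eq:sumu}
\sum_iu_i\le\ip{b,z}+n\theta\le1+\nu+n\theta\le2 .
\end{equation}
Expanding $g_i$ in two ways with $y_i=\phi_i+z$ gives
\begin{align}
(1-p)\|\phi_i\|^2&=p\|z\|^2-(1-2p)u_i\pm\theta,\label{eq:phi}\\
(1-p)\|y_i\|^2&=\|z\|^2+u_i\pm\theta.\label{eq:y}
\end{align}
Step $t$ leaves $y_{i_t}$ unchanged. By \eqref{eq:sumu} and \eqref{eq:y}, it raises $\|z\|^2$ by at most $3$.

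\emph{Step 4: growth of $z$ moves half of the $H_i$.} For integers $a\ge0$, let $\tau_a$ be the first $t\le T$ with $\|z(t)\|^2\ge100a$, or $T$ if there is none. By orthogonality of martingale increments,
\[
\Sigma=\sum_{a\ge1}\sum_i\|H_i(\tau_a)-H_i(\tau_{a-1})\|_F^2\qquad\text{satisfies}\quad\E\Sigma\le V .
\]
Suppose $\mathcal G$ holds and level $100a$ is reached, with $a\ge1$. Put $s=\tau_{a-1}$ and $t=\tau_a$, so that $\|z(t)\|^2-\|z(s)\|^2\ge97$. By \eqref{eq:sumu}, at least $n/2$ indices have $u_i(s)+u_i(t)\le8/n$. Fix one of them, and let $h=\phi_i(t)-\phi_i(s)$. Because the subspaces increase,
\[
\Pi_sh=\Pi_s(m_i(t)-m_i(s)),\qquad\Pi_s(H_i(t)-H_i(s))\Pi_s=\Pi_s(M_i(t)-M_i(s))\Pi_s .
\]
Both have norm at most $2\nu$. By \eqref{eq:near}, each of
\[
\ip{\phi_i(s),h},\qquad h^\top S_i(s)h,\qquad\phi_i(s)^\top(H_i(t)-H_i(s))\phi_i(s)
\]
is then at most $\theta$ in absolute value. Now \eqref{eq:phi} and \eqref{eq:u} give
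\begin{align*}
(1-p)\|h\|^2&\ge97p-\tfrac8n-4\theta\ge\tfrac{40}n,\\
h^\top(I-H_i(t))h&\le2(u_i(t)+\theta)+2(u_i(s)+2\theta)\le\tfrac{16}n+6\theta .
\end{align*}
Since $h^\top(I-H_i(s))h\ge(1-p)\|h\|^2-\theta$, we obtain
\[
h^\top(H_i(t)-H_i(s))h\ge(1-p)\|h\|^2-\tfrac{17}n\ge\tfrac14\|h\|^2 .
\]
So each level that is reached adds at least $n/32$ to $\Sigma$.

If $\mathcal G$ holds and $\max_i\|y_i(T)\|^2>\ell$, then \eqref{eq:y} gives $\|z(T)\|^2\ge\ell/2-3$. At least $\ell/400$ levels are then reached, and $\Sigma\ge n\ell/12800$. By Markov's inequality, this has probability at most $0.02$.

\emph{Step 5: conclusion.} With probability at least $0.95$, the event $\mathcal G$ holds, $T=N$, and $\|y_i(N)\|^2\le\ell$ for all $i$. At time $N$ we then have $\|z\|^2\le\ell+1$ by \eqref{eq:y}, and
\[
\sum_iy_i^\top H_iy_i=\sum_i\big(p\|y_i\|^2+g_i+\ip{y_i,e_i}\big)\le\ell+1 .
\]
By \eqref{eq:split}, $\ip{b,x}=\sum_i\ip{H_iy_i,x}+\ip{z,\gamma x}-\sum_i\ip{e_i,x}$. Apply Cauchy--Schwarz to the first two terms together, and use $n\nu\le1/\ell$ for the third.
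\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:high}}]
Take $L=2$, $\mu=2/\kappa$, $x_0=0$ and
\[
\lambda=\sqrt{n\mu},\qquad R=\lambda^{-2},\qquad p=\frac1d\Big\lfloor\frac{(1-\lambda)d}n\Big\rfloor,\qquad\sigma=\frac\mu{4\sqrt d},\qquad\ell=\frac{10^{-4}}\lambda .
\]
As $\kappa\ge Cn$, we may assume that $\lambda$ is below any given absolute constant. As $d\ge C(n\kappa)^7$, we have $\lambda\le1-np\le2\lambda$, so $p\ge\frac1{2n}$ and $\gamma\le4\lambda$. Also $n\ell\le\sqrt{n\kappa}$, so $\delta\le c(n\ell)^{-14}$. For a fixed unit vector $b$, let
\[
f_i(x)=\tfrac12x^\top(P_i+\sigma\Gamma_i+2\mu I)x-\tfrac1n\ip{b,x}.
\]
Write $W=\sum_iP_i$ and $nF(x)=\frac12x^\top Ax-\ip{b,x}$.

By Lemma~\ref{lem:gauss}(c), with probability at least $0.99$ every $\|\sigma\Gamma_i\|_{\rm op}\le\mu$. Then the $f_i$ are $L$-smooth and $\mu$-strongly convex, $W+\lambda^2I\preceq A\preceq W+3\lambda^2I$, and $\|x^*\|\le R$. The kernel of $W$ is a uniformly random subspace of dimension $(1-np)d$. The squared norm of the projection of $b$ onto it is a beta variable with mean $1-np$ and variance at most $2(1-np)/d$. It therefore exceeds $\lambda/2$ with probability at least $0.99$. On these two events,
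\[
nF^*=-\tfrac12b^\top A^{-1}b\le-\frac1{12\lambda}.
\]

Suppose an algorithm with budget $N$ succeeds with probability $2/3$ on every instance. We can fix its seed so that, with probability at least $0.6$, both events hold and its output $\hat x$ is an $\epsilon$-solution. Since $n\epsilon LR^2\le\frac14\le\frac1{24\lambda}$, we then have $nF(\hat x)\le-\frac1{24\lambda}$. With $q=\hat x^\top(W+\lambda^2I)\hat x$, this gives $q>0$ and
\begin{equation}\label{eq:success}
\ip{b,\hat x}\ge\frac q2+\frac1{24\lambda}\ge\sqrt{\frac q{12\lambda}}\ge0.28\sqrt{q/\lambda}.
\end{equation}

Assume $N\le c\,d\sqrt{n\kappa}/\log\kappa$. As $\delta/\sigma^2=32C_0\kappa^2$, Lemma~\ref{lem:clean}(iii) gives $V=\cO(N\log\kappa/d)\le10^{-6}n\ell$ for small $c$. So Lemma~\ref{lem:barrier} applies. By Lemma~\ref{lem:clean}(i) and (ii), $\Var(\hat x^\top W\hat x\mid\cF_N)\le n\delta\|\hat x\|^4$. Chebyshev's inequality yields $\sum_i\hat x^\top H_i(N)\hat x\le q$, except with probability $n\delta/\lambda^4\le0.01$. Thus, with probability at least $0.94$,
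\[
\ip{b,\hat x}\le2\sqrt{17\ell q}+\frac{\sqrt q}{\ell\lambda}\le\big(0.09+10^4\sqrt\lambda\big)\sqrt{q/\lambda}.
\]
For small $\lambda$ this is incompatible with \eqref{eq:success}. Since $0.6+0.94>1$, we have a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tight}}]
If $n\ge\min\{d,\kappa\}$, the upper bound is $\cO(nd\log\frac1\epsilon)$, and Theorem~\ref{thm:nd} applies. That theorem also gives $\mathsf T=\Omega(nd)$ in every case. Corollary~2.4 of \citet{dorn} states that
\[
\mathsf T(1,d,\kappa,\epsilon)\ge\frac d{4096}\min\{d,\sqrt\kappa,\epsilon^{-1/2}\}\qquad\text{for }\epsilon\le\frac1{32}.
\]
It extends to all $n$ by taking equal components. This settles the cases $\kappa\ge d^2$ and $n=1$. Finally, let $n\ge2$ and $d\ge C(n\kappa)^7$. If $\kappa<Cn$, then $d\sqrt{n\kappa}=\cO(nd)$. Otherwise Theorem~\ref{thm:high} applies.
\end{proof}

\end{document}
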